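# Is Solomonoff Induction Calibrated?

Claude

*Autonomous unpublished manuscript*

## Abstract

On every binary sequence, Solomonoff's predictor comes within a constant of the log loss of every computable forecaster. Since miscalibrated forecasts can be improved by simple post-processing, one might expect this predictor to be calibrated. We show that it is not, and we determine its worst-case error exactly. For every universal machine there is a sequence on which the frequency of ones tends to $1-1/e$ while the average forecast tends to $1-2/e$. On no sequence does the smooth calibration error exceed $1/e+o(1)$. Both statements hold for every enumerable semimeasure with sublinear regret to all others. For this class we also characterize the joint laws of forecast and outcome that no choice of prior avoids. One of them gives a sequence on which the predictor loses a full bit per symbol, although thresholding its forecasts reveals almost every symbol in advance.

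## 1 Introduction

A forecaster reads a binary sequence and announces, before each bit $x_t$, a probability $p_t$ that the bit is $1$. Two guarantees are available without assumptions on the sequence. *Low regret* compares the forecaster's loss with that of a class of competitors. *Calibration* (Dawid, 1982) compares the forecasts with the frequencies that follow them. No deterministic forecaster passes all discontinuous calibration tests (Oakes, 1985), but some deterministic forecasters pass all Lipschitz tests on every sequence (Kakade and Foster, 2008). This property is called smooth calibration.

Solomonoff's predictor is the usual ideal of low regret. It forecasts with a prior that dominates every enumerable semimeasure (Solomonoff, 1964; Zvonkin and Levin, 1970). On data from a computable measure its forecasts converge to the true probabilities (Solomonoff, 1978), so it is almost surely calibrated.

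**Solomonoff induction on individual sequences.** Which regularities the predictor respects on other data is a long-standing question (Hutter, 2009; Lattimore et al., 2011). It learns deterministic computable patterns in arbitrary sequences (Lattimore et al., 2011), although its errors on them need not be summable (Bauwens and Kuznetsov, 2026). Hutter and Muchnik (2007) designed a universal prior that fails to converge on a Martin-Löf random sequence. Lattimore and Hutter (2015) proved non-convergence for every universal mixture.

These results do not decide whether a well-chosen universal prior is calibrated. Errors that occur infinitely often may vanish on average, and a defect built into one prior may be absent from another. We know of no earlier answer to the following question. **Does any universal machine make Solomonoff's predictor smoothly calibrated on all sequences? If not, how large is the error?**

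### 1.1 Our Contributions

We prove that **the worst-case smooth calibration error tends to $1/e$ for every universal machine** (Theorem 2.4). The simplest test attains this value: compare the average forecast with the average outcome. The theorem holds for all enumerable priors with sublinear regret.

We then determine the limiting joint laws of forecast $p$ and outcome $y$ that occur for all such priors (Theorem 2.6). They are exactly the laws with
$$\mathbb E[H(p)+(y-p)H'(p)]\ge 0\quad\text{for every nonnegative }H\in C^1[0,1].$$

**Implications.** No choice of machine prevents a sequence with $63\%$ ones and an average forecast of $26\%$. Also, on some sequence a fixed threshold applied to the forecasts lowers the log loss from one bit per symbol to nearly zero (Corollary 2.8). Thus a predictor can be optimal against all computable forecasters and be as far as possible from optimal against its own post-processings.

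**Organization.** Section 2 states the results. Section 3 proves the upper bound, Section 4 constructs the sequences, and Section 5 gives the converse in the characterization. Appendix A discusses further related work.

## 2 Overview

A *semimeasure* is a function $M:\{0,1\}^*\to[0,1]$ with $M(v)\ge M(v0)+M(v1)$. It is *enumerable* if it is lower semicomputable. Equivalently, it is the limit of a computable nondecreasing sequence of rational-valued semimeasures $M_s$ with $M_0=0$. We call $s$ the *stage*.

**Definition 2.1 (Optimal prior).** An enumerable semimeasure $M$ is an *optimal prior* if for every enumerable semimeasure $\nu$ there is $r(n)=o(n)$ such that $M(x)\ge e^{-r(|x|)}\nu(x)$ for all $x$. It is *universal* if $r$ can always be taken constant.

Solomonoff's prior is universal for every universal monotone machine. We use his normalization,
$$p(v)=\frac{M(v1)}{M(v0)+M(v1)},\qquad p_t=p(x_{<t}).$$
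The total log loss on $x$ is then at most $-\ln M(x)$. Define $p^s(v)$ from $M_s$ in the same way, with $0/0=1/2$. An optimal prior is positive, so $p^s(v)\to p(v)$. Exchanging the symbols $0$ and $1$ preserves optimality; we call this *symmetry*.

Suppose that lower semicomputable weights $\xi(x)\ge0$ have sum at most $1$ over all strings. The total weight of the extensions of $v$ is an enumerable semimeasure. Hence, uniformly in $x$,
$$M(x)\ge e^{-o(|x|)}\,\xi(x).\tag{1}$$

We begin with the argument that suggests a positive answer. It is the simplest case of the relation between post-processing and calibration due to Błasiok et al. (2023).

**Claim 2.2.** Suppose that for each fixed $\theta$, adding $\theta$ to the log-odds of the forecasts lowers the log loss over $n$ rounds by at most $o(n)$. Then $\sum_{t\le n}(x_t-p_t)=o(n)$.

Indeed, the gain in round $t$ is $\theta x_t-\ln(1-p_t+p_te^\theta)\ge\theta(x_t-p_t)-\theta^2/8$ by Hoeffding's lemma. Sum over $t$ and let $\theta\to0$ from each side.

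The claim does not apply to $M$. Shifted forecasts involve ratios of values of $M$, and these ratios rise and fall during the enumeration. Our first theorem measures the resulting error.

**Definition 2.3 (Smooth calibration error).** For $x\in\{0,1\}^n$, let
$$\mathsf{smCE}(x)=\sup_\eta\frac1n\sum_{t\le n}(x_t-p_t)\eta(p_t),$$
where $\eta$ ranges over $1$-Lipschitz functions $[0,1]\to[-1,1]$.

**Theorem 2.4.** Let $M$ be any optimal prior.

1. $\max_{|x|=n}\mathsf{smCE}(x)\le 1/e+o(1)$. If $M$ is universal, the error term is $O(\sqrt{\log n/n})$.
2. On some infinite sequence, the frequency of ones tends to $1-1/e$ and the average forecast tends to $1-2/e$.

In particular, $\max_{|x|=n}\mathsf{smCE}(x)\to1/e$.

The unnormalized forecast $M(v1)/M(v)$ is at most $p(v)$, so it is at least as biased on this sequence.

**Joint laws.** A *test* is a continuous function $\phi$ on $[0,1]\times\{0,1\}$. A prior *realizes* a law $\pi$ on this space if, along some infinite sequence, the empirical law of $(p_t,x_t)_{t\le n}$ converges weakly to $\pi$.

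**Definition 2.5 (Admissible law).** Put $g_H(p,y)=H(p)+(y-p)H'(p)$. A law $\pi$ is *admissible* if $\mathbb E_\pi g_H\ge0$ for every nonnegative $H\in C^1[0,1]$.

For concave $H$, the function $g_H$ is Savage's (1971) form of a proper loss. Here $H$ need not be concave. The admissible laws form a convex set containing every law with $\mathbb E[y\mid p]=p$.

**Theorem 2.6.**

1. Every optimal prior realizes every admissible law.
2. Some optimal prior, with $r(n)=O(\log n)$, realizes no other law.

The main examples are the following laws $\pi_{a,q}$, for $0\le a\le q<1$. Draw $u$ uniformly from $(0,1)$.

- If $(1-a)u\le1-q$, set $p=a$ and draw $y\sim\mathrm{Ber}(a)$.
- Otherwise, set $p=1-(1-q)/u$ and $y=1$.

To interpret this, let one unit of mass arrive at a node. The node sends a fraction $a$ to child $1$ until child $0$ holds $1-q$, and then sends everything to child $1$. The pair $(p,y)$ records the forecast and the direction seen by a random piece of mass when it arrives. For $0<q\le a\le1$, let $\pi_{a,q}$ be the image of $\pi_{1-a,1-q}$ under $(p,y)\mapsto(1-p,1-y)$.

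Write $\bar\phi(p)=p\phi(p,1)+(1-p)\phi(p,0)$. For $a\le q<1$, a change of variables gives
$$\mathbb E_{\pi_{a,q}}\phi=(1-q)\left[\frac{\bar\phi(a)}{1-a}+\int_a^q\frac{\phi(p,1)}{(1-p)^2}\,dp\right].\tag{2}$$
For $\phi=g_H$ we have $\bar\phi=H$, and the integrand is the derivative of $H(p)/(1-p)$. The expectation is therefore $H(q)$, so $\pi_{a,q}$ is admissible.

Under $\pi_{0,q}$ we have $\mathbb Ey=q$ and $\mathbb Ep=q+(1-q)\ln(1-q)$. Taking $q=1-1/e$ shows that Theorem 2.6(1) implies Theorem 2.4(2). Appendix C derives two more consequences, valid for every optimal prior.

**Corollary 2.7.** A pair $(q,\bar p)$ is the limiting frequency of ones and the limiting average forecast on some sequence if and only if
$$q+(1-q)\ln(1-q)\le\bar p\le q-q\ln q.$$

**Corollary 2.8.** There is a sequence on which the predictor has log loss $(\ln2+o(1))n$, and every computable forecaster has log loss at least $(\ln 2-o(1))n$. On the same sequence, for every $\delta\in(0,1/2]$, the rule "guess $1$ if and only if $p_t>\delta$" has limiting error frequency at most $\delta$.

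## 3 The Upper Bound on Calibration Error

We replace the post-processed forecaster of Claim 2.2 by an enumerable substitute. Each string receives the largest reweighted mass that it has at any stage. An induction on the tree bounds the cost of taking this maximum.

**Lemma 3.1.** Fix a rational $\lambda$ and let $\phi(p,y)=y(1-p)-\lambda(1-y)$. Then
$$\max_{|x|=n}\sum_{t\le n}\phi(p_t,x_t)\le ne^{-1-\lambda}+o(n).$$
For universal $M$, the error term is $O(\sqrt{n\log n})$.

*Proof.* Let $C=1+|\lambda|$, take a rational $\theta\in(0,1/C]$, and put $K=\exp(\theta e^{-1-\lambda}+\theta^2C^2)$. For a prefix $v$ of $x\in\{0,1\}^n$, define
$$F_s(v,x)=M_s(x)\exp\Big(\theta\sum_{t>|v|}\phi(p^s(x_{<t}),x_t)\Big),\qquad N_T(v)=\sum_{x}\max_{s\le T}F_s(v,x).$$
The last sum is over the extensions of $v$ of length $n$. We claim that for all $T$,
$$N_T(v)\le K^{n-|v|}M_T(v).\tag{3}$$
This is immediate when $|v|=n$. Suppose that it holds for both children of $v$. Set
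$$w_{s,y}=\max_{s\le s'\le T}e^{\theta\phi(p^{s'}(v),y)},\qquad w_{T+1,y}=0.$$
These weights are nonincreasing in $s$. If $x$ extends $vy$, then
$$\max_{s\le T}F_s(v,x)\le\sum_{s=1}^T(w_{s,y}-w_{s+1,y})\max_{s'\le s}F_{s'}(vy,x).$$
Sum over $x$, apply the induction hypothesis, and sum by parts:
$$N_T(v)\le K^{n-|v|-1}\sum_y\sum_{s=1}^Tw_{s,y}\big(M_s(vy)-M_{s-1}(vy)\big).\tag{4}$$

Write $a=M_T(v0)$, $b_s=M_s(v1)$ and $b=b_T$. If $b_s>0$, then $1-p^{s'}(v)\le a/(a+b_s)$ whenever $s\le s'\le T$. Moreover,
$$\sum_{s:\,b_s>0}\frac{a(b_s-b_{s-1})}{a+b_s}\le a\ln\frac{a+b}a,$$
where the right side is $0$ if $a=0$. Since $e^{\theta\phi}\le1+\theta\phi+\theta^2C^2$, the double sum in (4) is at most
$$(a+b)(1+\theta^2C^2)+\theta\Big(a\ln\frac{a+b}a-\lambda a\Big)\le K(a+b).$$
Here we used $-u\ln u-\lambda u\le e^{-1-\lambda}$ with $u=a/(a+b)$. As $a+b\le M_T(v)$, this proves (3).

For $|x|=n\ge1$, put $\xi(x)=\sup_sF_s(\varnothing,x)/(2n^2K^n)$. These weights are lower semicomputable and sum to at most $1$ by (3). The supremum is at least the limit as $s\to\infty$. Applying (1) and cancelling $M(x)$ gives
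$$\sum_{t\le n}\phi(p_t,x_t)\le ne^{-1-\lambda}+n\theta C^2+\frac{r(n)+\ln(2n^2)}\theta$$
with $r(n)=o(n)$. Since $\theta$ can be arbitrarily small, the first statement follows. For universal $M$, use at length $n$ a computable rational $\theta$ of order $\sqrt{\log n/n}$. ∎

*Proof of Theorem 2.4(1).* Given $\eta$, let $\alpha$ and $\alpha'$ be the maxima of its positive and negative parts. Boundedness and the Lipschitz condition give $\alpha+\alpha'\le1$. Also,
$$(y-p)\eta(p)\le\alpha\,y(1-p)+\alpha'\,(1-y)p.$$
Apply Lemma 3.1 with $\lambda=0$, and its symmetric version. ∎

## 4 Realizing Any Admissible Law

The main step is to make a single test large after an arbitrary prefix.

**Proposition 4.1.** Let $M$ be optimal, $\pi$ admissible, $\phi$ a test and $\varepsilon>0$. For all sufficiently large $n$, every string $z$ with $|z|\le n/\varepsilon$ has an extension $x$ by $n$ bits such that
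$$\sum_{t>|z|}\phi(p_t,x_t)\ge n(\mathbb E_\pi\phi-\varepsilon).$$

We will enumerate weights so that newly arriving weight sees the law $\pi_{a,q}$. The prior must dominate our weights, but it has more mass than we do and can use the excess to change the forecasts. Whenever it departs from our proportions in a subtree, we abandon that subtree. The excess placed there is then wasted, and the waste compounds with depth.

The next lemma, proved in Appendix B, shows that the laws $\pi_{a,q}$ suffice.

**Lemma 4.2.** If $\pi$ is admissible and $\phi$ is a test, then $\mathbb E_\pi\phi\le\sup_{0<a,q<1}\mathbb E_{\pi_{a,q}}\phi$.

By this lemma, symmetry and continuity, we may assume in Proposition 4.1 that $\pi=\pi_{a,q}$ with rational $0<a\le q<1$. By uniform approximation and scaling, we may assume that each $\phi(\cdot,y)$ is a rational polynomial that is $1$-Lipschitz and bounded by $1$ in absolute value. Put $V=\mathbb E_\pi\phi$.

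### 4.1 The Schedule

Let $\mu$ be the Bernoulli$(q)$ product measure. For a clock value $\tau\in[0,1]$, define
$$\mu_\tau(\varnothing)=\tau,\qquad\mu_\tau(u0)=\min\{(1-a)\mu_\tau(u),\,\mu(u0)\},\qquad\mu_\tau(u1)=\mu_\tau(u)-\mu_\tau(u0).$$
Each $\mu_\tau(u)$ is continuous, nondecreasing and piecewise linear in $\tau$ with rational coefficients. It runs from $0$ to $\mu(u)$.

The *scheduled forecast* is $\rho_\tau(u)=\mu_\tau(u1)/\mu_\tau(u)$, taken to be $a$ when the denominator is zero. It is continuous and nondecreasing in $\tau$. By the definition of $\pi_{a,q}$,
$$\sum_y\int_0^1\phi(\rho_\tau(u),y)\,d\mu_\tau(uy)=\mu(u)V.\tag{5}$$

### 4.2 The Recursive Strategy

Let $\beta\le1/4$ be a power of $1/2$, and set
$$h=3\log_2(1/\beta),\quad k=h/\beta,\quad\ell=k+h,\quad\zeta=\beta^2\min(q,1-q)^k,\quad L=\ell/\zeta^2.$$

A *run* is specified by a string $z$, a positive multiple $n$ of $\ell$, and an integer $j\ge1$. It watches $m_s=2^jM_s$ and keeps a current stage $s$, which never decreases. We write $m$ for the current $m_s$. The run executes $\mathrm{Play}(z,1,n/\ell)$, where the three arguments are a root, a budget and a depth.

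**Play$(v,w,0)$.** Place weight $w$ on $v$. Advance $s$ until both
$$m_s(v)\ge w\qquad\text{and}\qquad\sum_{t>|z|}\phi(p^s(v_{<t}),v_t)\le n(V-8\beta).\tag{6}$$
Record this stage as $s(v)$ and return.

**Play$(v,w,d)$ for $d\ge1$.** For $|u|\le k$, let $wS(u)$ be the weight that this call has so far placed on extensions of $vu$. Move a clock $\tau$ from $0$ to $1$. Whenever some $u\in\{0,1\}^k$ satisfies $\mu_\tau(u)-S(u)=\beta^2\mu(u)$, pause the clock and do the following.

1. Choose $u'\in\{0,1\}^h$ not yet used with $u$, and call $\mathrm{Play}(vuu',\,\beta^2\mu(u)w,\,d-1)$.
2. For each completed subcall $i$, let $W_i$ be the weight it placed, and let $c_i$ be the value of $m$ at its root when it returned. With $W=\sum_iW_i$, compute
$$D=\sum_i\frac{W_i}W\ln\frac{W_i/W}{c_i/m(v)}.$$
3. If $W\ge\beta w$ and $D\ge2\zeta^2$, return *early*.

Ties between strings $u$ are handled one at a time. If the clock reaches $1$ and no subcall is due, return.

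By induction on $d$, a call never places more than its budget, and a call that returns has placed at least a $\beta$ fraction of it. Indeed, the rule for subcalls maintains
$$0\le\mu_\tau(u)-S(u)\le\beta^2\mu(u)\tag{7}$$
for $|u|=k$, and hence for all $|u|\le k$. A return that is not early therefore has $W\ge(1-\beta^2)w$.

Each completed subcall at $u$ raises $S(u)$ by at least $\beta^3\mu(u)$. So the $2^h=\beta^{-3}$ choices of $u'$ suffice, and a run makes finitely many calls.

The strategy is computable. All weights and pause times are rational. The number $D$ is a rational multiple of the logarithm of a rational, so it cannot equal the nonzero rational $2\zeta^2$, and the comparison is decidable.

The *score* $\sigma$ of a completed call with root $v$ is the average of
$$\sum_{t>|v|}\phi\big(p^{s(x)}(x_{<t}),x_t\big)$$
over the strings $x$ on which it placed weight, in proportion to those weights.

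**Lemma 4.3.** When $\mathrm{Play}(v,w,d)$ returns, having placed weight $W$,
$$\sigma+L\ln\frac{m(v)}W\ge d\ell(V-7\beta).$$

*Proof.* For $d=0$ this follows from (6). For $d\ge1$, let $\sigma_i$ be the scores of the subcalls, and let $\sigma_{\rm top}$ be the contribution to $\sigma$ of the first $\ell$ rounds after $v$. Then
$$\sigma+L\ln\frac{m(v)}W=\sigma_{\rm top}+LD+\sum_i\frac{W_i}W\Big(\sigma_i+L\ln\frac{c_i}{W_i}\Big).$$
By induction it suffices to prove $\sigma_{\rm top}+LD\ge\ell(V-7\beta)$. For an early return this holds because $\sigma_{\rm top}\ge-\ell$ and $LD\ge2\ell$.

Suppose that the return is not early. The roots of the subcalls are incomparable extensions of $v$, so $\sum_ic_i\le m(v)$. After adding one coordinate for the missing mass, $D$ is a relative entropy between probability vectors. In particular $D\ge0$, and it remains to bound $\sigma_{\rm top}$.

*The prior follows the schedule.* Consider a subcall, made at clock value $\tau$, after which $W\ge\beta w$. When it returns, $D<2\zeta^2$. Let $R=w\,m(v)/W$ at that moment. By Pinsker's inequality and $W\le w$, every set $A$ of subcalls completed by then satisfies
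$$\Big|\sum_{i\in A}\frac{c_i}R-\sum_{i\in A}\frac{W_i}w\Big|\le\zeta.$$

Take any stage $s$ during this subcall and any $|u|\le k$. The value $m_s(vu)$ is at least the sum of $c_i$ over the earlier subcalls below $vu$. It is at most the value of $m(v)$ at the subcall's return, minus the sum of $c_i$ over the subcalls completed by then that are not below $vu$. Thus
$$S^-(u)-\zeta\le m_s(vu)/R\le S^+(u)+\zeta,$$
where $S^-$ and $S^+$ are the values of $S$ before and after the subcall. By (7) and $\zeta\le\beta^2\mu(u)$,
$$|m_s(vu)/R-\mu_\tau(u)|\le2\beta^2\mu(u).\tag{8}$$

If two pairs of nonnegative masses with positive totals are at $\ell_1$ distance $\Delta$, their forecasts differ by at most $\Delta$ divided by either total. Applying (8) to both children of $u$ gives
$$|p^s(vu)-\rho_\tau(u)|\le2\beta\qquad\text{if }|u|<k\text{ and }\mu_\tau(u)\ge\beta\mu(u).\tag{9}$$

*Each of the first $k$ rounds scores nearly $V$.* Fix a level $i<k$, and measure weight in units of $w$. At this level, (9) can be unavailable for two reasons:

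- The subcall ends with $W<\beta w$. These subcalls have total weight less than $\beta$.
- The subcall passes through $u$, with $|u|=i$, while $\mu_\tau(u)<\beta\mu(u)$. By (7), these have total weight at most $\beta$.

Replacing the actual forecasts at this level by the scheduled ones therefore changes the weighted sum of test values by at most $4\beta$. The resulting sum is
$$\sum_{|u|=i}\sum_y\int_0^1\phi(\rho_\tau(u),y)\,dS_\tau(uy),$$
where $S_\tau$ includes all subcalls made up to clock value $\tau$.

Each integrand is continuous, is bounded by $1$, and has total variation at most $1$. By integration by parts and (7), replacing $S_\tau$ by $\mu_\tau$ changes the sum by at most $2\beta^2$. By (5), the sum then equals $V$. Finally, normalizing the original sum by $W$ instead of $w$ changes it by at most $\beta^2$.

The level thus contributes at least $V-4\beta-3\beta^2\ge V-5\beta$. Since $h=\beta k$,
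$$\sigma_{\rm top}\ge k(V-5\beta)-h\ge\ell(V-7\beta).\qquad∎$$

*Proof of Proposition 4.1.* Choose $\beta<\varepsilon/8$. It suffices to treat multiples $n$ of $\ell$: otherwise round up, and delete fewer than $\ell$ final bits.

If the run $(z,n,j)$ returns, its score is at most $n(V-8\beta)$ by (6). Lemma 4.3 and $W\ge\beta$ then give
$$2^jM(z)\ge\beta e^{\beta n/L}.\tag{10}$$

Let $P_{z,n,j}(x)$ be the weight that the run ever places on $x$, and define
$$\xi(x)=\sum_{z,n,j}\frac{M(z)\,P_{z,n,j}(x)}{8(|z|+1)^2n^2j^2}.$$
These weights are lower semicomputable, and their sum is at most $(\pi^2/6)^3/8<1$. So (1) applies.

Let $n$ be large and $|z|\le n/\varepsilon$. Choose the largest $j$ for which (10) fails. Then $j\ge1$. Also $j=O(n)$, by comparing $M$ with the uniform measure. This run does not return, so it waits forever in some call $\mathrm{Play}(x,w,0)$. By (1) and the choice of $j$,
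$$2^jM(x)\ge e^{-o(n)}\,2^jM(z)\,w\ge e^{\beta n/L-o(n)}\,w>w,$$
uniformly in $z$. The first condition in (6) therefore holds at all late stages, so the second fails at all late stages. Letting $s\to\infty$ gives $\sum_{t>|z|}\phi(p_t,x_t)\ge n(V-8\beta)$. ∎

### 4.3 From Strings to Sequences

*Proof of Theorem 2.6(1).* We use Blackwell's (1956) approachability argument. Define continuous maps into $\ell_2$ by
$$\Psi(p,y)=\big(2^{-i}p^i\,\mathbf 1[y=b]\big)_{i\ge0,\ b\in\{0,1\}},\qquad f=\Psi-\mathbb E_\pi\Psi.$$
Let $B=\max\|f\|$ and $Z_t=\sum_{i\le t}f(p_i,x_i)$. Convergence of moments implies weak convergence here, so it suffices to achieve $\|Z_t\|=o(t)$.

The tests $-\langle c,f\rangle$ with $\|c\|\le B$ have mean zero under $\pi$. They are bounded and equicontinuous, so they have a finite uniform net at every scale. Hence for each $\varepsilon$, one threshold $n_0(\varepsilon)$ in Proposition 4.1 serves for all of them.

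Given a prefix of length $t$, extend it by $n=\lceil\varepsilon t\rceil$ bits using the test with $c=Z_t/t$. Then
$$\|Z_{t+n}\|^2\le\|Z_t\|^2+2\varepsilon tn+B^2n^2.$$
Start from a long prefix and repeat, letting $\varepsilon\to0$ slowly enough that always $n\ge n_0(\varepsilon)$. Each increase of $\|Z\|^2$ is at most $o((t+n)^2-t^2)$, so $\|Z_t\|=o(t)$ at the ends of the extensions. Since $n=o(t)$, the same holds for all $t$. ∎

## 5 A Prior That Realizes Only Admissible Laws

The construction is a local search: whenever a string fails a test $g_H$, we add mass to it. A potential function bounds the total amount added.

*Proof of Theorem 2.6(2).* Let $U$ be the average of a universal prior and the uniform measure, enumerated so that $U_1(x)\ge2^{-|x|-1}$. Computably list pairs $(H_i,\varepsilon_i)$, where $H_i$ is a rational polynomial positive on $[0,1]$ and $\varepsilon_i$ is a positive rational. Let every such pair occur infinitely often.

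Let $G_i$ be a computable rational bound on $|g_{H_i}|$, and put $C_i=1+G_i/\varepsilon_i$. Set $n_0=0$, and compute integers $n_i>i\,n_{i-1}$ with $n_i\ge C_1\cdots C_{i+1}$.

Fix $i$ and a string $z$ of length $n_{i-1}$. Consider the tree of extensions of $z$ up to length $n_i$, and write $b=n_i-n_{i-1}$. Give each leaf $x$ the *base mass*
$$\frac{U(x)}{n_i+1}+\sum_{n_{i-1}<t\le n_i}\frac{U(x_{\le t})\,2^{t-n_i}}{t(t+1)}.$$
The total base mass is at most $U(z)/(n_{i-1}+1)$.

We enumerate leaf masses $Q_i$, extended additively to the tree. At each stage, first add the newly enumerated base mass. Then, while some leaf has average $g_{H_i}$ below $-2\varepsilon_i$ over its $b$ rounds, add a *correction* $\delta_i$ to that leaf. These averages use the current forecasts of $Q_i$. Choose the rational $\delta_i>0$ so small that adding up to $\delta_i$ changes no value of $g_{H_i}$ by more than $\varepsilon_i$. This can be done computably, because the first stage gives every node a known positive mass.

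Consider the potential
$$\Phi=\sum_{v\text{ internal}}Q_i(v)\,H_i\!\Big(\frac{Q_i(v1)}{Q_i(v)}\Big)\ge0,$$
which is zero before any mass is added. Its derivative with respect to the mass of a leaf is the sum of $g_{H_i}$ along the path to that leaf. So base mass raises $\Phi$ at rate at most $bG_i$, while corrections lower it at rate at least $b\varepsilon_i$.

The corrections therefore total at most $G_i/\varepsilon_i$ times the base mass. In particular, every stage terminates. In the limit,
$$Q_i(z)\le\frac{C_iU(z)}{n_{i-1}+1},\tag{11}$$
and every leaf has average $g_{H_i}$ at least $-2\varepsilon_i$.

Define $M(\varnothing)=1$, and $M(v)=Q_i(v)/(C_1\cdots C_i)$ for $n_{i-1}<|v|\le n_i$. This function is lower semicomputable. The semimeasure inequality is an equality within each tree. At the root of a tree it follows from (11), because $Q_{i-1}(z)\ge U(z)/(n_{i-1}+1)$ for $i\ge2$, and $U(\varnothing)\le1$ for $i=1$.

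For $|v|=t>n_1$, the base mass gives $M(v)\ge U(v)/(t^2(t+1))$. So $M$ is optimal with $r(n)=O(\log n)$.

Suppose that $M$ realizes $\pi$. Fix $(H,\varepsilon)$ and let $i\to\infty$ along the indices carrying this pair. Since $n_{i-1}/n_i\to0$, we get $\mathbb E_\pi g_H\ge-2\varepsilon$. Positive rational polynomials are $C^1$-dense among the nonnegative $C^1$ functions, so $\pi$ is admissible. ∎

## 6 Conclusion

Solomonoff's predictor has asymptotic worst-case smooth calibration error $1/e$, whatever the machine. At each node, its forecast is a running average over the mass enumerated so far. That average can lag behind newly arriving mass at almost every node of a path, and an enumerable prior cannot remove the lag while keeping sublinear regret.

**Limitations.** The results concern worst-case sequences, which form a null set under every computable measure. The prior in Section 5 has a logarithmic regret bound, so we do not determine whether some inadmissible law is realized by all universal priors. Theorem 2.4 and Corollary 2.7 are exact for each universal prior.

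## References

- B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. STACS, 2014.
- B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS, 2023.
- A. P. Dawid. The well-calibrated Bayesian. *JASA*, 1982.
- A. Day. Increasing the gap between descriptional complexity and algorithmic probability. *Trans. AMS*, 2011.
- D. Foster and S. Hart. "Calibeating": beating forecasters at their own game. *Theoretical Economics*, 2023.
- P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoret. Comput. Sci.*, 1983.
- M. Hutter. Open problems in universal induction & intelligence. *Algorithms*, 2009.
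- M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoret. Comput. Sci.*, 2007.
- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *JCSS*, 2008.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.
- T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoret. Comput. Sci.*, 2015.
- T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. ALT, 2011.
- D. Oakes. Self-calibrating priors do not exist. *JASA*, 1985.
- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- R. Solomonoff. A formal theory of inductive inference. *Information and Control*, 1964.
- R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory*, 1978.
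- R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.*, 1993.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.
- A. Zvonkin and L. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys*, 1970.

## A Additional Related Works

**Order of enumeration.** The closest construction is that of Hutter and Muchnik (2007). They enumerate the uniform measure in lexicographic order, which is the case $a=0$, $q=1/2$ of our schedule. They then give this component most of the weight in a specially chosen universal semimeasure. Section 4 must instead control a prior fixed in advance, in which our component may have very little weight.

**Games on semimeasures.** Recursive strategies that amplify an opponent's wasted mass go back to Gács (1983) and Day (2011). Bauwens (2014) used a game to obtain a linear gap between online and ordinary complexity. Those results compare code lengths. Lemma 4.3 controls one-step forecasts, which constant-factor estimates of the prior do not determine.

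**Other forecasters.** Defensive forecasting achieves calibration directly (Vovk et al., 2005), and a given forecaster can be recalibrated at no asymptotic cost in squared loss (Foster and Hart, 2023). Kusum (2026) obtains guarantees on selected bits for induction with reflective oracles. These approaches do not require the forecasts to come from an enumerable optimal prior.

**Potentials and duality.** The derivative identity in Section 5 is a continuous form of the be-the-leader argument (Kalai and Vempala, 2005). Appendix B uses a verification function, as in the duality theory of optimal control (Vinter, 1993).

## B Proof of Lemma 4.2

Subtract a constant from $\phi$ so that the supremum is $0$. For $p\in(0,1)$, define
$$H_+(p)=(1-p)\sup_{p\le q<1}\int_p^q\frac{\phi(u,1)}{(1-u)^2}\,du,\qquad H_-(p)=p\sup_{0<q\le p}\int_q^p\frac{\phi(u,0)}{u^2}\,du,$$
and let $H=\max(H_+,H_-)$. By (2) and its symmetric version, $0\le H\le-\bar\phi$. All three functions are locally Lipschitz on $(0,1)$. We claim that wherever all three are differentiable,
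$$\phi(p,y)+g_H(p,y)\le0\qquad(y=0,1).\tag{12}$$

If $H(p)=0$, then $H'(p)=0$. Letting $q\to p$ in the two suprema gives $\phi(p,0),\phi(p,1)\le0$, so (12) holds.

Suppose that $H(p)=H_+(p)>0$. Then $H'(p)=H_+'(p)$. Let $I$ be an antiderivative of $\phi(u,1)/(1-u)^2$, so that
$$H_+(p)=(1-p)\Big(\sup_{q\ge p}I(q)-I(p)\Big).$$
The supremum exceeds $I(p)$, so it is constant near $p$. Differentiating gives equality in (12) for $y=1$. The average of the two left sides of (12), with weights $p$ for $y=1$ and $1-p$ for $y=0$, is $\bar\phi(p)+H(p)\le0$. This gives (12) for $y=0$. The case $H(p)=H_-(p)>0$ is symmetric.

It remains to smooth $H$. Take $\delta\in(0,1)$, let $Z$ be uniform on $[1/3,2/3]$, and put
$$p'=(1-\delta)p+\delta Z,\qquad y'=(1-\delta)y+\delta Z.$$
The function $H_\delta(p)=\mathbb EH(p')$ is nonnegative and belongs to $C^1[0,1]$. Since (12) holds almost everywhere,
$$g_{H_\delta}(p,y)=\mathbb E\big[H(p')+(y'-p')H'(p')\big]\le-\mathbb E\big[y'\phi(p',1)+(1-y')\phi(p',0)\big].$$
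The right side tends uniformly to $-\phi(p,y)$ as $\delta\to0$. Since $\mathbb E_\pi g_{H_\delta}\ge0$, we conclude that $\mathbb E_\pi\phi\le0$. ∎

## C Proofs of the Corollaries

*Proof of Corollary 2.7.* Since $y-p\le y(1-p)$, Lemma 3.1 gives
$$q-\bar p\le\inf_{\lambda\in\mathbb Q}\big\{\lambda(1-q)+e^{-1-\lambda}\big\}=-(1-q)\ln(1-q).$$
Symmetry gives the other inequality.

For $0<q<1$, the laws $\pi_{0,q}$ and $\pi_{1,q}$ attain the two endpoints, and their mixtures attain every value between. For $q\in\{0,1\}$, use the point mass at $(q,q)$. All these laws are admissible, so Theorem 2.6(1) applies. ∎

*Proof of Corollary 2.8.* Take a sequence realizing $\pi_{0,1/2}$. Log loss is nonnegative and lower semicontinuous, so the lower limit of the average loss is at least
$$\int_{1/2}^1-\ln\Big(1-\frac1{2u}\Big)\,du=\ln2.$$
By optimality, the predictor's loss exceeds that of any computable forecaster by at most $o(n)$. This gives the lower bound for computable forecasters. Applied to the constant forecast $1/2$, it gives the matching upper bound for the predictor.

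Under $\pi_{0,1/2}$, the outcome $y=0$ implies $p=0$, and $p$ has no atom at $\delta$. The limiting error frequency of the threshold rule is therefore
$$\Pr[y=1,\ p\le\delta]=\frac{\delta}{2(1-\delta)}\le\delta.\qquad∎$$
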